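# Feedback degree of binary sequences with length $n$ and complexity at least $n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what algebraic degree is needed in a shortest feedback shift register for a binary sequence of length $n$ and nonlinear complexity $c\ge n/2$. Put $N=n-c$. The largest degree needed is exactly $\lfloor\log_2(N+4)\rfloor-1$. As $N\to\infty$, affine feedback suffices for a limiting proportion of these sequences between $0.63$ and $0.65$, and quadratic feedback suffices for all but a proportion $O(1/N)$. For every $k$, we also count exactly the sequences whose shortest register of degree at most $k$ has a given length $c\ge n/2$. The case $k=2$ proves a conjecture of Youssef and Gong. For $k\ge2$ the count is $2^{N-2}(N^2+\mu_kN+\nu_k)+O(2^{(7/13+\varepsilon)N})$ with constants $\mu_k,\nu_k$, and for $k=2$ the exponent $7/13$ is best possible.

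## 1 Introduction

The unpredictability of a keystream is commonly measured by the length of a shortest feedback shift register (FSR) that produces it. Linear feedback gives the linear complexity, whose distribution is classical [10]. Arbitrary feedback gives the nonlinear complexity, or maximum order complexity, of Jansen [3]. Between these lie the complexities defined by feedback of degree at most $k$.

Liang, Zeng, Xiao and Sun [5] constructed and counted the binary sequences of length $n$ with nonlinear complexity at least $n/2$. Yuan, Li and Zeng [13] studied the periodic analogue. Less is known for intermediate degrees. Algorithms for the quadratic complexity were given in [2, 9]. Youssef and Gong [12] proved that a quadratic complexity $c>n/2$ does not change when a term is appended. They conjectured that the number of sequences with such a quadratic complexity depends only on $n-c$. Li's survey [4, Section 4] records this conjecture as open, and reports no published theoretical result on the statistics of quadratic complexity.

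The construction in [5] gives the length of a shortest register, but says nothing about its feedback function. This paper asks how nonlinear that function has to be. We show that a sequence whose degree-$k$ complexity is $c\ge n/2$ has a unique periodic *core*. Its complexities of degree at most $k$ are determined by the dimensions of the powers of one cyclic code attached to this core. This gives an exact enumeration for every $k$, containing the formula of [5] as the case $k=\infty$ and the Youssef–Gong conjecture as a consequence of the case $k=2$.

We then study these powers by methods of additive combinatorics. With $N=n-c$, there are $2\cdot4^{N-1}$ sequences of affine complexity $c\ge n/2$. For quadratic feedback the number is already asymptotic to $N^22^{N-2}$, as it is for unrestricted feedback. In fact almost all sequences of quadratic complexity $c\ge n/2$ have nonlinear complexity $c$, and conversely, as $N\to\infty$. We also find the maximum and the limiting distribution of the degree needed by a shortest register.

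Section 2 fixes notation and recalls known facts. Section 3 establishes the properties of cores and cyclic codes that we need. Section 4 gives the construction and the maximum degree. Section 5 contains the enumeration and distribution results, and Section 6 concludes.

## 2 Preliminaries

All sequences are over $\mathbb F_2$.

**Definition 1.** Let $\mathbf s_n=(s_0,\dots,s_{n-1})$ and $1\le k\le\infty$. The *degree-$k$ complexity* $C_k(\mathbf s_n)$ is the least $m\ge0$ for which some binary polynomial $F$ of total degree at most $k$ satisfies
$$s_{t+m}=F(s_t,\dots,s_{t+m-1}),\qquad 0\le t\le n-m-1. \tag{1}$$
As in [4], $F$ may have a constant term. Thus $C_2$ is the quadratic complexity, and $C_\infty=nlc$ is the nonlinear complexity. The *feedback degree* $fd(\mathbf s_n)$ is the least $k\ge1$ with $C_k(\mathbf s_n)=nlc(\mathbf s_n)$.

We use the following notation.

- $Z^{(k)}(n,c)$ is the set of sequences of length $n$ with $C_k=c$.
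- Periodic sequences $u=(u_t)$ are indexed by $\mathbb Z$. The least period is $\operatorname{per}(u)$, the shift is $(\sigma u)_t=u_{t+1}$, and $\mathbf 1$ is the all-one sequence.
- $R_d$ is the algebra of sequences with $\sigma^du=u$, under termwise operations.
- A *cyclic space* is a $\sigma$-invariant subspace of some $R_d$, that is, a binary cyclic code. Its *period* is the least such $d$.
- $VW$ is the span of the products $vw$ with $v\in V$ and $w\in W$. The powers $V^k$ are defined accordingly, and $V^\infty=\sum_kV^k$.
- $\Omega(g)=\{u:g(\sigma)u=0\}$ for $g\in\mathbb F_2[x]$ with $g(0)=1$.

**Lemma 1** ([6, Chapter 8]).

(i) *The cyclic spaces are exactly the spaces $\Omega(g)$. As a module, $\Omega(g)\cong\mathbb F_2[x]/(g)$, and its period is the order of $g$. Any $\deg g$ consecutive terms of a member can be prescribed freely, and they determine it.*

(ii) *The number of $u$ whose shifts span $\Omega(g)$ is $2^{\deg g}\prod_f(1-2^{-\deg f})$, where $f$ runs over the distinct irreducible factors of $g$.*

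(iii) *Over $\overline{\mathbb F}_2$, the space $\Omega(g)$ has the basis $\binom ti\alpha^t$, where $\alpha$ is a root of $g$ and $i\ge0$ is less than its multiplicity.*

Let $\Sigma(V)$ be the set of pairs $(\alpha,i)$ in (iii) for $V=\Omega(g)$. Lucas' theorem gives $\binom ti\binom tj\equiv\binom t{i\vee j}\pmod 2$, where $\vee$ is bitwise OR. With the product $(\alpha,i)(\beta,j)=(\alpha\beta,i\vee j)$, we obtain the standard rule (see [14, 1])
$$\dim V=|\Sigma(V)|,\qquad \Sigma(VW)=\Sigma(V)\Sigma(W). \tag{2}$$

Let $V\ni\mathbf 1$ be cyclic of period $d$. Then $V\subseteq V^2\subseteq\cdots$. Since $V$ separates the residues modulo $d$, we have $V^\infty=R_d$. Hence $V^2$ is closed under multiplication if and only if $V^2=R_d$.

**Definition 2.** For periodic $u$, let $V(u)$ be the span of $\mathbf 1$ and the shifts of $u$, and put $h_k(u)=\dim V(u)^k$. Thus
$$h_1(u)\le h_2(u)\le\dots\le h_\infty(u)=\operatorname{per}(u).$$
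Let $\rho(u)$ be the least $k\ge1$ with $h_k(u)=\operatorname{per}(u)$.

The next lemma is Kneser's theorem for codes.

**Lemma 2** (Mirandola and Zémor [7, Theorem 3.3]). *Let $S,T$ be nonzero subspaces of $\mathbb F_2^d$, and let $H=\{y:yST\subseteq ST\}$. Then $\dim ST\ge\dim S+\dim T-\dim H$.*

Finally, a set of at most $X$ elements of $\overline{\mathbb F}_2$ contains the root sets of only $O(X/\log X)$ irreducible binary polynomials. Indeed, fewer than $2^{M+1}$ of them have degree at most $M$, at most $X/M$ have larger degree, and we may take $M=\lceil\frac12\log_2X\rceil$.

## 3 Some useful properties

### 3.1 Cores of finite-length sequences

**Definition 3.** A *core* of $\mathbf s_n$ is a triple $(u,a,b)$, with $u$ periodic and $0\le a<b\le n-1$, such that
$$s_t=u_t\ \ (a\le t<b),\qquad s_b\ne u_b,\qquad s_{a-1}\ne u_{a-1}\ \text{ if }a\ge1.$$
Its *$k$-length* is $\ell_k=b-a+1-h_k(u)$. Note that $\ell_1\ge\ell_2\ge\dots\ge\ell_\infty$.

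**Lemma 3.** *Every core satisfies $\ell_k\le C_k(\mathbf s_n)$.*

*Proof.* Suppose that (1) holds with $\deg F\le k$ and $m\le b-a-h_k(u)$. The sequence $v_t=u_{t+m}+F(u_t,\dots,u_{t+m-1})$ belongs to $V(u)^k$. It vanishes for $a\le t<b-m$, which gives at least $h_k(u)$ consecutive zeros. So $v=0$ by Lemma 1(i). But $v_{b-m}=u_b+s_b=1$, a contradiction. ∎

**Lemma 4.** *If $c=C_k(\mathbf s_n)\ge n/2$, then some core has $\ell_k=c$.*

*Proof.* Put $m=c-1$. Following [2], regard (1) as a linear system in the coefficients of $F$. It is inconsistent, so there is a set $T\subseteq\{0,\dots,n-m-1\}$ with
$$\sum_{t\in T}F(s_t,\dots,s_{t+m-1})=0\ \text{ whenever }\deg F\le k,\qquad \sum_{t\in T}s_{t+m}=1. \tag{3}$$
Put $a_0=\min T$, $g(x)=\sum_{t\in T}x^{t-a_0}$, $D=\deg g$ and $b=a_0+D+m$. Taking $F=1$ gives $g(1)=0$, so $D\ge1$. Also
$$D\le n-m-1=n-c\le c=m+1.$$

Let $u\in\Omega(g)$ agree with $\mathbf s_n$ at $a_0,\dots,a_0+D-1$. Taking for $F$ each variable in turn shows that $u_t=s_t$ for $a_0\le t<b$. The second equation in (3) then gives $u_b\ne s_b$.

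We have $V(u)\subseteq\Omega(g)$. Hence $V(u)/\langle\mathbf 1\rangle$, which is generated by $u$ under $\sigma$, has dimension at most $D-1\le m$. So $V(u)$ is spanned by $\mathbf 1,u,\dots,\sigma^{m-1}u$, and every $v\in V(u)^k$ has the form $v_t=F(u_t,\dots,u_{t+m-1})$ with $\deg F\le k$.

By (3), $(g(\sigma)v)_{a_0}=0$ for all such $v$. Since $V(u)^k$ is shift-invariant, it is contained in $\Omega(g)$, and $h_k(u)\le D$.

Let $a\le a_0$ be least such that $u$ and $\mathbf s_n$ agree on $[a,b-1]$. Then $(u,a,b)$ is a core with $\ell_k\ge b-a_0+1-D=c$. Lemma 3 gives equality. ∎

**Lemma 5.** *At most one core of $\mathbf s_n$ has $\ell_1\ge n/2$.*

*Proof.* Let $(u,a,b)$ and $(u',a',b')$ be two such cores. The intervals $[a,b-1]$ and $[a',b'-1]$ lie in $[0,n-2]$. The number of their common points is therefore at least
$$\Big(\frac n2+h_1(u)-1\Big)+\Big(\frac n2+h_1(u')-1\Big)-(n-1)=h_1(u)+h_1(u')-1.$$
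This is at least $\dim(V(u)+V(u'))$, since both spaces contain $\mathbf 1$. The sequence $u+u'$ vanishes at these points, so $u=u'$ by Lemma 1(i). The two intervals are now overlapping maximal intervals of agreement with $u$, and so they coincide. ∎

### 3.2 Powers of cyclic spaces

We first determine how long the powers of a cyclic space can take to fill $R_d$.

**Proposition 1.** *Let $k\ge1$. If $V\ni\mathbf 1$ is cyclic of period $d<2^{k+2}-4$, then $V^k=R_d$. There is a sequence $u$ of period $2^{k+2}-4$ with $\rho(u)=k+1$.*

*Proof.* We begin with a claim. Let $G$ be a cyclic group of odd order, and let $A\ni1$ be a generating set closed under squaring. If $j\ge0$ is least with $A^j=G$, then
$$|G|\ge2^{j+1}-1. \tag{4}$$

We use induction on $|G|$, the trivial group being clear. Choose $\alpha\in A$ of order $m\ge3$, and let $i$ be largest with $2^{i+1}-1\le m$. Then $m\le2^{i+2}-3$.

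Every squaring orbit in $\langle\alpha\rangle$ contains an element $\alpha^y$ with $0\le y<m/2$, because $m/2<y<m$ implies $0<2y-m<y$. Such a $y$ is at most $2^{i+1}-2$, so it has at most $i$ ones in binary, and $\alpha^y\in A^i$. As $A^i$ is closed under squaring, $\langle\alpha\rangle\subseteq A^i$.

Let $j'$ be the exponent corresponding to $j$ for the image of $A$ in $G/\langle\alpha\rangle$. Then $j\le i+j'$, and by induction
$$|G|\ge(2^{i+1}-1)(2^{j'+1}-1)\ge2^{i+j'+1}-1.$$
This proves (4).

Now write $V=\Omega(g)$ and $d=2^ed'$ with $d'$ odd. The root set $A$ of $g$ generates the group $G$ of $d'$th roots of unity, and $\Sigma(R_d)=G\times\{0,\dots,2^e-1\}$. Some root of $g$ has multiplicity greater than $2^{e-1}$.

Put $\epsilon=\min(e,2)$. Then $\Sigma(V)^\epsilon$ contains $\{\beta\}\times\{0,\dots,2^e-1\}$ for some $\beta\in G$. This is immediate for $e\le1$. For $e\ge2$, every nonnegative integer below $2^e$ is the OR of two integers in $[0,2^{e-1}]$.

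Therefore $V^{j+\epsilon}=R_d$, with $j$ as in (4). If $V^k\ne R_d$, then $j+\epsilon\ge k+1$, and so $d\ge2^\epsilon(2^{j+1}-1)\ge2^{k+2}-4$.

For the last assertion, take $u$ with minimal polynomial $(x+1)^3$ if $k=1$. Then $h_1(u)=3<4=h_2(u)$. If $k\ge2$, take minimal polynomial $(x+1)^3f$, where $f$ is primitive of degree $k$ with root $\alpha$. The period is $4(2^k-1)$.

Consider a product of elements of $\Sigma(V(u))$ equal to $(\alpha^{2^{k-1}-1},3)$. It must use both $(1,1)$ and $(1,2)$. It must also use at least $k-1$ conjugates of $\alpha$: merging equal conjugates leaves distinct ones, and these must give the binary expansion of $2^{k-1}-1$. Thus $\rho(u)>k$, while the first assertion gives $\rho(u)\le k+1$. ∎

For $W=\Omega(g)$ and $p\ge1$, put $W^{[p]}=\Omega(g(x^p))$. This space consists of the sequences $v$ for which each of the $p$ decimations $(v_{i+pt})_t$, $0\le i<p$, lies in $W$. Hence
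$$\dim W^{[p]}=p\dim W,\qquad (W^{[p]})^2=(W^2)^{[p]}. \tag{5}$$
Also, $W^{[p]}$ is closed under multiplication if and only if $W$ is.

**Proposition 2.** *Let $V\ni\mathbf 1$ be cyclic of period $d$, with $V^2\ne R_d$. Then*
$$\dim V\le\frac d2\qquad\text{and}\qquad\dim V\le\frac7{13}\dim V^2 .$$

*Proof.* The set $H=\{y\in R_d:yV^2\subseteq V^2\}$ is a shift-invariant subalgebra containing $\mathbf 1$. It consists of the functions constant on the blocks of a translation-invariant partition of $\mathbb Z/d\mathbb Z$. So $H=R_p$ for some $p\mid d$.

Let $W=\{(v_{pt})_t:v\in V\}\subseteq R_{d/p}$ and $r=\dim W$. This is a cyclic space containing $\mathbf 1$. Since $V$ is shift-invariant, $HV=W^{[p]}$. Also $(HV)^2=V^2$. Lemma 2 with $S=T=HV$, together with (5), gives
$$\dim V\le pr,\qquad \dim V^2=p\dim W^2,\qquad \dim W^2\ge2r-1 .$$
As $V^2$ is not closed under multiplication, neither is $W^2$. So $2r-1\le d/p-1$, which proves the first inequality.

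If $r\ge7$, the second inequality follows from $r/(2r-1)\le7/13$. Let $r\le6$. By Proposition 1, $W$ has period at least $12$. Table 1 lists all $g$ divisible by $x+1$ with degree at most $6$ and order at least $12$. In it, $f_i$ is any primitive polynomial of degree $i$, and the last column is computed from (2). In every case $\dim W^2\ge2r$, which completes the proof. ∎

**Table 1.** Cyclic spaces $W=\Omega(g)\ni\mathbf 1$ of dimension at most $6$ and period at least $12$.

| $g$ | period | $\dim W$ | $\dim W^2$ |
|---|---|---|---|
| $(x+1)^3f_2$ | 12 | 5 | 10 |
| $(x+1)^2f_3$ | 14 | 5 | 11 |
| $(x+1)f_4$ | 15 | 5 | 11 |
| $(x+1)^4f_2$ | 12 | 6 | 12 |
| $(x+1)f_2f_3$ | 21 | 6 | 15 |
| $(x+1)^3f_3$ | 28 | 6 | 16 |
| $(x+1)^2f_4$ | 30 | 6 | 16 |
| $(x+1)f_5$ | 31 | 6 | 16 |

**Remark 1.** The constant $7/13$ is attained by $W_0=\Omega((x+1)(x^3+x+1)^2)$, which has dimension $7$ and period $14$. Its nontrivial roots are $\alpha,\alpha^2,\alpha^4$, where $\alpha$ has order $7$. Their pairwise products give all of $\alpha,\dots,\alpha^6$, but not $1$. So $\Sigma(W_0^2)$ omits exactly the pair $(1,1)$ from $\Sigma(R_{14})$, and $\dim W_0^2=13$.

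The last property is that few cyclic spaces, of whatever period, have a small square. Its proof uses Ruzsa's covering argument and triangle inequality (see [11, Chapter 2]).

**Proposition 3.** *The number of cyclic spaces $V\ni\mathbf 1$ with $\dim V^2\le d$ is $2^{o(d)}$.*

*Proof.* Write $V=\Omega(g)$, and let $A$ be the root set of $g$. Then $\deg g\le d$, and $|AA|\le d$ by (2). Fix $0<\delta<1$.

We first bound the orders of the roots. Put $m=\lceil\sqrt{2d}\rceil$. For $\alpha\in A$, the elements $\alpha^{2^i+2^j}$ with $0\le i<j\le m$ lie in $AA$. There are more than $d$ distinct exponents, so two of these elements coincide, and $\alpha$ has order less than $2^{m+1}$. Thus $A$ lies in a set $U$ that depends only on $d$ and has size at most $4^{m+1}=2^{O(\sqrt d)}$.

Next we find a set $B\supseteq A$ with $|B|\le d/\delta^2$, in a family of $2^{\delta d+o(d)}$ sets. If $|A|<\delta d$, take $B=A$. This is the root set of one of at most $2^{\delta d+1}$ binary polynomials.

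Otherwise, form $S\subseteq A$ by adding conjugacy classes until $|S|\ge\delta d$. The set $S$ consists of the roots of a binary polynomial of degree less than $\delta d$ and the conjugates of one element of $U$. So there are at most $2^{\delta d+1}|U|$ possibilities for it.

Choose a maximal $Y\subseteq A$ such that the sets $yS$, $y\in Y$, are disjoint. They lie in $AA$, so $|Y|\le1/\delta$, and there are $2^{o(d)}$ possibilities for $Y$. By maximality, $A\subseteq B:=YSS^{-1}$.

Fix a representation $z=\alpha_z/\beta_z$ with $\alpha_z,\beta_z\in S$ for each $z\in SS^{-1}$. The map $(z,\gamma)\mapsto(\alpha_z\gamma,\beta_z\gamma)$ is an injection from $SS^{-1}\times S$ into $AA\times AA$. Hence $|SS^{-1}|\le d/\delta$ and $|B|\le d/\delta^2$.

Finally, given $B$, only $\omega=O_\delta(d/\log d)$ irreducible polynomials can divide $g$. Their multiplicities have sum at most $d$, which leaves at most $\binom{d+\omega}{\omega}=2^{o(d)}$ choices for $g$. The total is at most $2^{\delta d+o(d)}$, and $\delta$ was arbitrary. ∎

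## 4 Construction of $\mathbf s_n$ with $C_k(\mathbf s_n)\ge n/2$

From now on, $n/2\le c\le n-1$ and $N=n-c$.

### 4.1 Structure of the sequences in $Z^{(k)}(n,c)$

**Theorem 1.** *Let $1\le k\le\infty$. Then $C_k(\mathbf s_n)=c$ if and only if $\mathbf s_n$ has a core with $\ell_k=c$. This core is unique, and it satisfies $C_j(\mathbf s_n)=\ell_j$ for all $j\le k$.*

*Proof.* Necessity is Lemma 4. Conversely, let a core have $\ell_k=c$. By Lemma 3, $C_k(\mathbf s_n)\ge n/2$, so by Lemma 4 some core has $k$-length $C_k(\mathbf s_n)$. Both cores have $\ell_1\ge n/2$, and Lemma 5 shows that they coincide. This proves sufficiency and uniqueness. For $j\le k$ we have $\ell_j\ge\ell_k\ge n/2$, so the same argument applies to $j$. ∎

Consequently, the following steps produce every sequence of $Z^{(k)}(n,c)$ exactly once.

1. Choose a periodic $u$ with $d:=h_k(u)\le N$, and an integer $a$ with $0\le a\le N-d$. Put $b=a+c+d-1$.
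2. Set $s_t=u_t$ for $a\le t<b$ and $s_b=u_b+1$. If $a\ge1$, set $s_{a-1}=u_{a-1}+1$.
3. Choose the remaining terms freely.

For $k=\infty$ this is the extension method of [5], and $d$ is the distance defined there. As in that paper, the number of sequences arising from a fixed $u$ is
$$2^{N-d}+(N-d)2^{N-d-1}=(N-d+2)2^{N-d-1}. \tag{6}$$

### 4.2 The maximum feedback degree

**Theorem 2.** *If $nlc(\mathbf s_n)=c$, and $(u,a,b)$ is the core with $\ell_\infty=c$, then $fd(\mathbf s_n)=\rho(u)$. The feedback degrees that occur in $Z^{(\infty)}(n,c)$ are exactly*
$$1,\ 2,\ \dots,\ \lfloor\log_2(N+4)\rfloor-1 .$$

*Proof.* Theorem 1 gives $C_k(\mathbf s_n)=c+\operatorname{per}(u)-h_k(u)$ for every $k$, which proves the first statement. By the construction, the sequences $u$ that occur are exactly those of period at most $N$. Constant sequences have $\rho=1$. By Proposition 1, the value $\rho=j\ge2$ occurs if and only if $N\ge2^{j+1}-4$. ∎

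**Example 1.** There are $86$ sequences with $n=8$ and nonlinear complexity $4$ [5]. The only $u$ of period at most $4$ with $\rho(u)>1$ are the shifts of $\dots00110011\dots$. So $82$ of the sequences come from an affine register of length $4$. The others are $00110010$, $01100111$, $11001101$ and $10011000$, and they need quadratic feedback.

## 5 Enumeration and distribution

### 5.1 The number of sequences in $Z^{(k)}(n,c)$

Let $\psi_k(d)$ be the number of periodic sequences $u$ with $h_k(u)=d$. Such a $u$ has a minimal polynomial of degree at most $d$. So $\psi_k(d)$ is finite, and can be calculated from Lemma 1(ii) and (2). Summing (6) over $u$ gives the following formula.

**Theorem 3.** *For $1\le k\le\infty$ and $n/2\le c\le n-1$,*
$$|Z^{(k)}(n,c)|=\sum_{d=1}^{N}(N-d+2)\,2^{N-d-1}\,\psi_k(d).$$

The right side depends only on $k$ and $N$. For $k=2$, this proves the conjecture of Youssef and Gong as stated in [4, Conjecture 1].

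**Corollary 1.** *If $n/2\le c\le n-1$, then $|Z^{(k)}(n+i,c+i)|=|Z^{(k)}(n,c)|$ for all $i\ge0$.*

The complexity $C_1(\mathbf s_n)$ is the linear complexity of the difference sequence $(s_t+s_{t+1})_t$. The classical count [10] therefore gives $|Z^{(1)}(n,c)|=2\cdot4^{N-1}$. We now show that every $k\ge2$ behaves like $k=\infty$.

Call $u$ *exceptional* if $\rho(u)\ge3$. For $2\le k\le\infty$, let $X_k(d)$ be the number of exceptional $u$ with $h_k(u)=d$, and put $\xi_k(d)=\psi_k(d)-2^d$.

**Proposition 4.** *Uniformly for $2\le k\le\infty$,*
$$X_k(d)\le2^{7d/13+o(d)},\qquad X_\infty(d)\le2^{d/2+o(d)},\qquad|\xi_k(d)|\le2^{7d/13+o(d)} .$$
*Moreover, $\xi_2(d)=2^{7d/13+o(d)}$ as $d\to\infty$ through multiples of $13$.*

*Proof.* If $h_k(u)=d$, then $\dim V(u)^2\le d$, so Proposition 3 leaves $2^{o(d)}$ possibilities for $V(u)$. If $u$ is exceptional, Proposition 2 gives $\dim V(u)\le7d/13$, and $\dim V(u)\le d/2$ when $k=\infty$. Since $u\in V(u)$, the first two bounds follow.

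A sequence that is not exceptional has $h_k(u)=\operatorname{per}(u)$. Fewer than $2^{d/2+1}$ members of $R_d$ have period less than $d$. Therefore
$$\xi_k(d)=X_k(d)-X_\infty(d)+O(2^{d/2}), \tag{7}$$
and the third bound follows.

Now let $d=13p$, and take $V=W_0^{[p]}$ with $W_0$ as in Remark 1. By (5), $\dim V=7p$ and $\dim V^2=13p$, and $V^2$ is not closed under multiplication. Every $u$ whose shifts span $V$ is thus counted by $X_2(d)$.

The polynomial defining $V$ has $o(p)$ distinct irreducible factors. By Lemma 1(ii), there are at least $2^{7p-o(p)}$ such $u$. As $7/13>1/2$, the last assertion follows from (7). ∎

**Theorem 4.** *Let $2\le k\le\infty$, and put*
$$\mu_k=3+2\sum_{d\ge1}\frac{\xi_k(d)}{2^d},\qquad \nu_k=2\sum_{d\ge1}\frac{(2-d)\xi_k(d)}{2^d}.$$
*For $n/2\le c\le n-1$ and every $\varepsilon>0$,*
$$|Z^{(k)}(n,c)|=2^{N-2}(N^2+\mu_kN+\nu_k)+O_\varepsilon\big(2^{(7/13+\varepsilon)N}\big).$$
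*For $k=2$, the error term is not $O(2^{\theta N})$ for any $\theta<7/13$.*

*Proof.* Both series converge by Proposition 4. Substitute $\psi_k(d)=2^d+\xi_k(d)$ in Theorem 3. The terms $2^d$ contribute $2^{N-2}N(N+3)$. Extending the remaining sum to all $d\ge1$ gives the stated main term, with error
$$E_k(N)=2^{N-1}\sum_{d>N}(d-N-2)\,\xi_k(d)\,2^{-d}.$$
Proposition 4 bounds this as required.

Comparing coefficients in this expression gives
$$E_k(N)-4E_k(N-1)+4E_k(N-2)=\xi_k(N)-\xi_k(N-1).$$
If $E_2(N)=O(2^{\theta N})$ with $0<\theta<7/13$, summation yields $\xi_2(N)=O(2^{\theta N})$. This contradicts Proposition 4. ∎

**Corollary 2.** *Let $2\le k\le\infty$ and $n/2\le c\le n-1$. All but a proportion $O(1/N)$ of the sequences in $Z^{(k)}(n,c)$ satisfy $C_2(\mathbf s_n)=nlc(\mathbf s_n)=c$.*

*Proof.* If the sequence $u$ in the core is not exceptional, then $\ell_2=\ell_\infty=c$, and Theorem 1 applies. By (6) and Proposition 4, the remaining sequences number
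$$\sum_{d\le N}(N-d+2)2^{N-d-1}X_k(d)=O(N2^N).$$
Divide by the count in Theorem 4. ∎

**Example 2.** By Proposition 2, an exceptional $u$ with $h_2(u)\le12$ has $h_1(u)\le6$. So $V(u)$ comes from one of the first three rows of Table 1. These rows account for $12$, $28$ and $60$ sequences $u$. Hence $\psi_2(d)-\psi_\infty(d)$ is zero for $d\le9$, and equals $12,88,-12$ for $d=10,11,12$. Theorem 3 then gives Table 2, whose last row is from [5].

**Table 2.** The cardinality of $Z^{(k)}(n,n-N)$ for $n\ge2N$.

| $N$ | 4 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|
| $k=1$ | 128 | 32768 | 131072 | 524288 | 2097152 | 8388608 |
| $k=2$ | 86 | 4562 | 11344 | 27626 | 66260 | 156410 |
| $k=\infty$ | 86 | 4562 | 11344 | 27614 | 66136 | 156062 |

### 5.2 Distribution of the feedback degree

Let $P_j(N)$ be the proportion of sequences in $Z^{(\infty)}(n,c)$ with feedback degree $j$. Let $\lambda_j(d)$ be the number of $u$ of period $d$ with $\rho(u)=j$. By Theorem 2, Theorem 4 and (6),
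$$P_j(N)=\frac{2}{N^2+O(N)}\sum_{d=1}^N(N-d+2)\frac{\lambda_j(d)}{2^d}. \tag{8}$$

For an irreducible polynomial $f\ne x,x+1$, let $e_f$ be its order, and put $e_{x+1}=2$. Define
$$\phi(d)=\prod_{f:\ e_f\mid d}\big(1-2^{-\deg f}\big).$$
Up to a factor $2$ at odd $d$, this is the density of normal elements in $\mathbb F_{2^d}$. Reis [8] proved that this density has a mean value. We include a short argument for $\phi$, which also gives numerical bounds.

**Theorem 5.** *The mean value $\kappa=\lim_{X\to\infty}X^{-1}\sum_{d\le X}\phi(d)$ exists, and $0.63<\kappa<0.65$. As $N\to\infty$ with $c\ge n/2$,*
$$P_1(N)\to\kappa,\qquad P_2(N)\to1-\kappa .$$
*For each fixed $j\ge3$, we have $P_j(N)=\gamma_j/N+O(N^{-2})$, where*
$$0<\gamma_j=2\sum_{d\ge1}\lambda_j(d)2^{-d}<\infty .$$

*Proof.* Let $\phi_M$ be the product defining $\phi$, restricted to $\deg f\le M$. It is a periodic function of $d$, and so has a mean value $\kappa_M$. Moreover,
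$$0\le\phi_M(d)-\phi(d)\le\sum_{\deg f>M,\ e_f\mid d}2^{-\deg f}.$$

An irreducible polynomial of degree $m\ge2$ has order $e\mid2^m-1$, and at most $e/m$ of them have order $e$. With $\tau$ the divisor function, the average of the right side over $d\le X$ is therefore at most
$$t_M=\sum_{m>M}\frac{\tau(2^m-1)}{m2^m}.$$
Since $\tau(y)\le2\sqrt y$, we have $t_M\to0$. Hence $\kappa$ exists and lies in $[\kappa_M-t_M,\kappa_M]$.

In degrees $1,\dots,6$, the values of $e_f$ are respectively
$$2;\qquad 3;\qquad 7,7;\qquad 5,15,15;\qquad 31\ (\text{six times});\qquad 9,21,21,63\ (\text{the last six times}).$$
Averaging over the residue classes of $d$ gives $\kappa_6=0.6463\ldots$. Using the exact values of $\tau$ for $m\le12$ and the bound above for $m>12$ gives $t_6<0.015$. This proves the numerical bounds.

Identify $R_d$ with $\mathbb F_2[x]/(x^d+1)$. Then $V(u)$ is the ideal generated by $u$ and $(x^d+1)/(x+1)$. It equals $R_d$ exactly when these two polynomials are coprime. An irreducible $f$ divides $(x^d+1)/(x+1)$ if and only if $e_f\mid d$. Thus $\lambda_1(d)=2^d\phi(d)$. Partial summation in (8) gives $P_1(N)\to\kappa$, and Corollary 2 then gives $P_2(N)\to1-\kappa$.

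For $j\ge3$, Proposition 4 gives $\lambda_j(d)\le X_\infty(d)\le2^{d/2+o(d)}$. So $\gamma_j$ is finite, and the sum in (8) is $\gamma_jN/2+O(1)$. Finally, $\gamma_j>0$ by Proposition 1. ∎

## 6 Conclusion

For binary sequences whose complexity is at least half their length, we have given a construction and an exact count for every bound on the feedback degree. We have also determined the maximum and the limiting distribution of the degree that a shortest register needs. In this range, as $n-c\to\infty$, quadratic feedback almost always gives a register as short as any other. The hypothesis $c\ge n/2$ is used in Lemmas 4 and 5. Whether Corollary 2 extends to $c\ge\delta n$ for every fixed $\delta>0$ remains open.
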